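# The Hereditary Price of Bandit Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In online linear optimization with bandit feedback, the optimal regret is known for the worst decision set in $\mathbb R^n$ and for various special sets. For every finite decision set $D$, we determine up to logarithmic factors its *hereditary* regret, the minimax regret of its hardest subset. When $D$ has polynomially bounded integer coordinates, the answer is $\min\{T,\sqrt{T\Lambda(D)}\}$, where

$$\Lambda(D)=\max_{1\le m\le n}\; m\cdot\min_{\dim V<m}\ln|D/V|$$

and $|D/V|$ counts the cosets of the subspace $V$ that meet $D$. A version with approximate cosets covers real sets. The answer is the same for i.i.d., oblivious and adaptive losses. For integer sets, it is also the minimax regret of the stochastic linear bandit whose available decisions vary within $D$ from round to round. The upper bound comes from a nested form of Geometric Hedge. The lower bound comes from a structure theorem: every set with large $\Lambda$ contains nearly independent pieces in which a good decision can be hidden among decoys.

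## 1 Introduction

A learner repeatedly selects a point $x_t$ from a set $D\subset\mathbb R^n$ and pays $L_t\cdot x_t$. With full information she then sees the vector $L_t$. With bandit information she sees only what she paid. Dani, Hayes and Kakade [2007] obtained the first $\mathrm{poly}(n)\sqrt T$ bandit regret for general $D$. They called the ratio of the two optimal regrets the *price of bandit information* and conjectured that it is $\sqrt n$.

Bubeck et al. [2012] improved the upper bound to $O(\sqrt{nT\ln|D|})$, which is tight for the hypercube. Lower bounds are also known for other families [Cohen et al., 2017]. What remains is to say which property of a *given* decision set makes bandit feedback expensive. Shamir [2015] noted that this is open, showed that the price can be as large as $n$, and exposed an obstacle: deleting decisions can make a problem much harder. Removing a cap from the Euclidean ball raises its regret from about $\sqrt{nT}$ to $n\sqrt T$.

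Discrepancy theory has the same obstacle. There, a formula emerges once one takes the worst case over subsets [Matoušek et al., 2020]. We do the same for regret. Write $\overline R_T(D)$ for the largest minimax regret of a subset of $D$, with a superscript for i.i.d., oblivious or adaptive losses. This is the best guarantee that survives the removal of arbitrary decisions.

**Theorem 1.1.** *Let $D\subseteq\{-B,\dots,B\}^n$ contain two linearly independent vectors. For every $T\ge1$,*

$$\frac{c\,\min\{T,\sqrt{T\Lambda(D)}\}}{\ln^3(2nB)\sqrt{\ln 2T}}\le \overline R^{\rm iid}_T(D)\le \overline R^{\rm obl}_T(D)\le \overline R^{\rm ad}_T(D)\le C\ln^2(2n)\min\{T,\sqrt{T\Lambda(D)}\}.$$

| | Full | Bandit, i.i.d. | Bandit, oblivious | Bandit, adaptive | Bandit, changing sets |
|---|---|---|---|---|---|
| Bound from $n$ and $\lvert D\rvert$ | $\sqrt{T\ln\lvert D\rvert}$ | $\sqrt{nT\ln\lvert D\rvert}$ | $\sqrt{nT\ln\lvert D\rvert}$ | $\sqrt{nT\ln\lvert D\rvert}$ | $\sqrt{nT\ln\lvert D\rvert}$ |
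| Tight rate for every $D$ | $\sqrt{T\ln\lvert D\rvert}$ | $\boldsymbol{\sqrt{T\Lambda}}$ | $\boldsymbol{\sqrt{T\Lambda}}$ | $\boldsymbol{\sqrt{T\Lambda}}$ | $\boldsymbol{\sqrt{T\Lambda}}$ |

Table 1: Regret for $D\subseteq\{0,1\}^n$ and $T\ge n^2$, without logarithms of $n$ and $T$. Bold entries are proved here. The first four columns are hereditary regrets, and the last is an ordinary minimax regret. The first row is from Freund and Schapire [1997], Bubeck et al. [2012], Zimmert and Lattimore [2022] and Li et al. [2019].

The formula says that dimension and entropy multiply only when the entropy cannot be removed by collapsing a subspace of smaller dimension. For example, consider routing over $K$ parallel links followed by one chain of $k$ two-way forks. Collapsing the forks leaves $K$ cosets, so $\Lambda$ is about $K+k^2$. At $K=k^2$ this improves on $\sqrt{nT\ln|D|}$ by about $n^{1/4}$. If each link instead leads to its own chain, the number of paths is unchanged, but $\Lambda$ is about $Kk^2$. For any $0/1$ set, the hereditary price of bandit information is $\sqrt{\Lambda(D)/\ln|D|}$, up to logarithms.

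Earlier general lower bounds do not reach this precision. The decision-estimation coefficient gives bounds separated by a term $\ln|D|$ [Foster et al., 2022], or by a quadratic factor [Chen et al., 2024]. Either gap can be polynomial in $n$. Gaussian widths give set-dependent upper bounds in the stochastic case [Wagenmaker et al., 2021]. For best-arm identification they also give lower bounds against nonadaptive sampling, but adaptive sampling can beat these polynomially [Maiti et al., 2026]. Our main task is to find, inside an arbitrary set, an instance that defeats adaptive sampling.

The result has two limits. It does not determine the regret of $D$ itself when that is smaller than the regret of a subset. Also, we make no claim that the algorithms are efficient.

Section 2 gives the definitions, Section 3 the upper bounds, and Section 4 the lower bounds and the extension to real sets.

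## 2 Preliminaries

Decision sets are finite and known to the learner. A vector $L$ is *admissible* for $Y$ if $|L\cdot x|\le1$ for all $x\in Y$. In round $t$ of the game on $Y$, the adversary fixes an admissible $L_t$. The learner picks $x_t\in Y$ and observes $\ell_t=L_t\cdot x_t$. Her regret is

$$R=\sum_{t=1}^T L_t\cdot x_t-\min_{x\in Y}\sum_{t=1}^T L_t\cdot x .$$

The losses may be i.i.d. from an unknown distribution, fixed in advance, or chosen in response to earlier decisions. The corresponding minimax values of $\mathbb ER$ are $R_T^{\rm iid}(Y)\le R_T^{\rm obl}(Y)\le R_T^{\rm ad}(Y)$. In each case, $\overline R_T(D)=\max_{Y\subseteq D}R_T(Y)$.

Norms are Euclidean, $c$ and $C$ are positive universal constants, and $O^*$ and $\Theta^*$ hide powers of $\ln(2nBT)$, with $B=1$ for real sets. Throughout, $J=\lfloor\log_2n\rfloor+1$.

**Definition 2.1.** Let $N_\varepsilon(D,m)$ be the least number of translates of a single subspace of dimension less than $m$ whose $\varepsilon$-neighborhoods cover $D$. Set $\Lambda_\varepsilon(D)=\max_{1\le m\le n}m\ln N_\varepsilon(D,m)$.

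Thus $\Lambda_\varepsilon\le\Lambda_0=\Lambda$. The quantity $\Lambda$ is monotone under inclusion and invariant under injective linear maps. It is at least $\ln2$ times the affine dimension of $D$. For integer sets, approximate and exact cosets are equivalent.

**Lemma 2.2.** *If $D\subseteq\{-B,\dots,B\}^n$ and $\varepsilon=1/(5Bn^2)$, then $\Lambda(D)\le2\Lambda_\varepsilon(D)$.*

*Proof.* Partition $D$ according to an $\varepsilon$-cover by translates of a subspace $V$ of dimension $v$. Differences of points in the same part are integer vectors within $2\varepsilon$ of $V$.

Suppose $2v+1$ of these differences are independent, and use them as the columns of a matrix $X$. By integrality, $\det(X^\top X)\ge1$. But all singular values of $X$ are at most $2Bn$, and the smallest $v+1$ are at most $2\varepsilon\sqrt n<1/(2Bn)$. This is a contradiction.

So the differences span at most $2v$ dimensions, and $N_0(D,m)\le N_\varepsilon(D,\lceil m/2\rceil)$. □

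Both bounds use optimal designs. For $A\succ0$ and $S\succeq0$, put

$$f(A,S)=\ln\det(I+A^{-1}S),\qquad r(A,S)=\operatorname{tr}\big((A+S)^{-1}S\big)\le n .$$

Both decrease in $A$, and $f$ increases in $S$. Also $f(A,S+S')=f(A,S)+f(A+S,S')$ and $f(A,S)\le\operatorname{tr}(A^{-1}S)$.

For a distribution $p$ on a finite set $Z$, let $S_p=\mathbb E_p[xx^\top]$. Define $\Gamma_A(Z)=\max_pf(A,S_p)$, and call a maximizing $S_p$ an *$A$-design* of $Z$. Part (a) below is the optimality condition of Kiefer and Wolfowitz [1960].

**Lemma 2.3.**

*(a) If $S$ is an $A$-design of $Z$ and $x\in Z$, then $x^\top(A+S)^{-1}x\le r(A,S)$. In particular, $xx^\top\preceq n(A+S)$.*

*(b) For $\kappa>1$ and any $S\succeq0$, $\;r(\kappa A,S)\le f(A,S)/\ln\kappa$.*

*Proof.* For (a), moving mass toward $x$ changes $f$ at rate $x^\top(A+S)^{-1}x-r(A,S)$, which cannot be positive. For (b), $r(e^tA,S)=-\frac{d}{dt}f(e^tA,S)$ decreases in $t$. Integrate over $[0,\ln\kappa]$. □

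## 3 Upper Bounds

Both algorithms use a tree built from the coset covers. For $0\le j<J$, partition $D$ according to an optimal cover for $N_\varepsilon(D,2^j)$, and call its subspace $V_j$. Let $\mathcal P_j$ be the common refinement of the partitions with indices $j,\dots,J-1$. Let $\mathcal P_J=\{D\}$ and $V_J=\mathbb R^n$. Then

$$\dim V_j<2^j,\qquad \ln|\mathcal P_{j-1}|\le 4\cdot2^{-j}\Lambda_\varepsilon(D)\qquad(1\le j\le J). \tag{1}$$

The cells of $\mathcal P_j$ are the nodes at level $j$. Let $U_j$ be the set of differences of two points in a common level-$j$ cell. Its elements lie within $2\varepsilon$ of $V_j$.

### 3.1 With Bandit Information

Work in the span of $D$, in the coordinates of a barycentric spanner [Awerbuch and Kleinberg, 2004]. Then $e_1,\dots,e_n\in D\subseteq[-1,1]^n$, and admissible vectors have norm at most $\sqrt n$. Set

$$\varepsilon=\frac1{nT},\quad \bar\Lambda=\max\{1,\Lambda_\varepsilon(D)\},\quad \eta=\sqrt{\bar\Lambda/T},\quad \eta_j=2^{-j}\eta,\quad \gamma=8J^2\eta,\quad \rho=4\varepsilon^2 .$$

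Keep one point from each cell of $\mathcal P_0$. This costs at most $2$ in regret and makes the leaves single points.

If $S$ is the second moment of a distribution on $U_j$, its eigenvalues after the largest $\dim V_j$ sum to at most $\rho$. Hence

$$r(\rho I,S)\le2^j. \tag{2}$$

Let $\pi_j$ be a symmetric distribution on pairs in a common level-$j$ cell whose differences give a $\rho I$-design of $U_j$. Below, $\mathbb E_t$ averages over the learner's randomness in round $t$.

---

**Algorithm** NESTEDHEDGE

Set $G_1(c)=0$ for every node $c$. For $t=1,\dots,T$:

1. Set $\Phi_t=0$ at the leaves. For a node $b$ at level $j\ge1$, with children $c$, set
$$\Phi_t(b)=\eta_j^{-1}\ln\sum_ce^{\eta_j(G_t(c)+\Phi_t(c))},\qquad p_t(c\mid b)\propto e^{\eta_j(G_t(c)+\Phi_t(c))}.$$
This defines a distribution $p_t$ on leaves. Let $v_t(c)=\mathbb E_{p_t}[x\mid c]-\mathbb E_{p_t}[x\mid b]$.
2. With probability $1-\gamma$, draw $x_t\sim p_t$, and for each $j$ draw $x'_j$ from $p_t$ conditioned on the level-$j$ cell of $x_t$. Otherwise, pick $j\in\{1,\dots,J\}$ uniformly, draw $(x_t,x_j')\sim\pi_j$, and put $x_i'=x_t$ for $i\ne j$.
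3. Play $x_t$. For each $j$, set $u_j=x_t-x_j'$, $\;C_j=\rho I+\mathbb E_t[u_ju_j^\top]$ and $\widehat L_j=2\ell_tC_j^{-1}u_j$.
4. For each $j$ and each node $c$ at level $j-1$, set
$$a_t(c)=\widehat L_j\cdot v_t(c),\qquad q_t(c)=v_t(c)^\top C_j^{-1}v_t(c),\qquad z_t(c)=-a_t(c)+4\eta_jq_t(c),$$
and $G_{t+1}(c)=G_t(c)+z_t(c)$.

---

The estimator is that of Dani et al. [2007], centered within cells as in semiparametric bandits [Krishnamurthy et al., 2018]. The bonus follows Bartlett et al. [2008]. Nested exponential weights were used for a different structure by Martin et al. [2022].

**Theorem 3.1.** *Against any adaptive adversary, $\mathbb ER\le90J^2\sqrt{\bar\Lambda T}$.*

If $\gamma>1/2$, every algorithm satisfies this bound. So we assume $\gamma\le1/2$.

### 3.2 Analysis of NestedHedge

**Lemma 3.2.** *For a node $c$ at level $j-1$, dropping the arguments $t$ and $c$:*

*(a) $|\mathbb E_ta-L_t\cdot v|\le T^{-3/4}$.*

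*(b) $\eta_j|a|$ and $\eta_j|z|$ are at most $1/(2J)$.*

*(c) $\mathbb E_ta^2\le4q$ and $\mathbb E_tz^2\le9q$.*

*(d) Summing over the level, $\sum_{c\in\mathcal P_{j-1}}p_t(c)q_t(c)\le2^j$.*

*Proof.* The distribution $\pi_j$ is used with probability $\gamma/J$. By Lemma 2.3(a) and (2), every $u$ in the convex hull of $U_j$ therefore satisfies $u^\top C_j^{-1}u\le2^jJ/\gamma$. This applies to $u_j$ and to $v$.

The pair $(x_t,x_j')$ is exchangeable, so $\mathbb E_t[2\ell_tu_j]=\mathbb E_t[u_ju_j^\top]L_t$. The bias in (a) is thus
$$\rho|L_t^\top C_j^{-1}v|\le\sqrt{\rho nq}\le T^{-3/4},$$
using $2^j\le2n$ and $J/\gamma\le\sqrt T/8$.

Cauchy–Schwarz gives $\eta_j|a|\le2\eta J/\gamma=1/(4J)$. Also $4\eta_j^2q\le\eta/(4J)$ and $\eta\le1/16$. This proves (b). For (c), $|\ell_t|\le1$ gives $\mathbb E_ta^2\le4q$, and $z^2\le2a^2+32\eta_j^2q^2\le2a^2+q$.

Finally,
$$\sum_cp_t(c)v_t(c)v_t(c)^\top\preceq\sum_{b\in\mathcal P_j}p_t(b)\operatorname{Cov}_{p_t}(x\mid b)\preceq\frac{\mathbb E_t[u_ju_j^\top]}{2(1-\gamma)},$$
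so (d) follows from (2). □

**Lemma 3.3.** *At the root, $\mathbb E\Phi_{T+1}\le64J\sqrt{\bar\Lambda T}$.*

*Proof.* By (1), $\Phi_1\le4J\bar\Lambda/\eta$. Put $\delta=\Phi_{t+1}-\Phi_t$. For $b$ at level $j$,
$$\delta(b)=\eta_j^{-1}\ln\sum_cp_t(c\mid b)e^{\eta_j(z(c)+\delta(c))}.$$
Since $\sum_cp_t(c\mid b)a(c)=0$, Jensen's inequality and induction give $\delta\ge0$. Lemma 3.2(b) gives $\delta(c)\le\sum_{i<j}1/(2J\eta_i)\le1/(2J\eta_j)$.

The exponent therefore lies in $[-1,1]$, where $e^y\le1+y+y^2$. It follows that
$$\delta(b)\le\sum_cp_t(c\mid b)\Big[4\eta_jq(c)+2\eta_jz(c)^2+\big(1+\tfrac1J\big)\delta(c)\Big].$$
Unroll this recursion and apply Lemma 3.2(c) and (d). At the root we get $\mathbb E_t\delta\le22e\sum_j\eta_j2^j\le60J\eta$. Now sum over $t$. □

*Proof of Theorem 3.1.* For $c$ at level $j-1$, put
$$X(c)=\sum_t(a_t-\mathbb E_ta_t-4\eta_jq_t)=-G_{T+1}(c)-\sum_t\mathbb E_ta_t .$$
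Lemma 3.2 gives $\mathbb E_te^{\eta_ja}\le\exp(\eta_j\mathbb E_ta+4\eta_j^2q)$, so $\mathbb Ee^{\eta_jX(c)}\le1$. By (1), the maximum of $X$ over this level has expectation at most $4\bar\Lambda/\eta$.

For a leaf $x$, the vectors $v_t(c)$ along its path sum to $x-\bar x_t$, where $\bar x_t$ is the mean of $p_t$. The scores $G_{T+1}(c)$ along the path sum to at most $\Phi_{T+1}(\text{root})$. Hence, for all leaves simultaneously,
$$\sum_tL_t\cdot(\bar x_t-x)\le\Phi_{T+1}(\text{root})+\sum_j\max_{c\in\mathcal P_{j-1}}X(c)+JT^{1/4}.$$
Take expectations. Add $2\gamma T$ for exploration and $2$ for the discarded points. □

### 3.3 With Changing Decision Sets

Now let $D_1,\dots,D_T\subseteq D$ be fixed in advance, with $D_t$ revealed at the start of round $t$. The losses are i.i.d. with mean $\theta$ and are admissible for $\bigcup_tD_t$. The learner picks $x_t\in D_t$, and her regret is $\sum_t(\theta\cdot x_t-\min_{x\in D_t}\theta\cdot x)$.

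**Theorem 3.4.** *If $D\subseteq\{-B,\dots,B\}^n$, expected regret $O^*(\sqrt{T\Lambda(D)})$ is achievable.*

*Proof.* We combine the tree for $\varepsilon=0$ with the staged elimination of Auer [2002]. For each stage $q=0,\dots,\lceil\log_2T\rceil$ and level $j\ge1$, keep a list of pairs $(u_i,z_i)$ with $u_i\in U_j$. Put
$$\beta_{q,j}=\frac{4^{-q}}{8J^2\ln(2JT^3|\mathcal P_{j-1}|)}.$$
The list *determines* $u$ if $u=\sum c_iu_i$ with $\sum c_i^2\le\beta_{q,j}$. It then estimates $\theta\cdot u$ by $\sum c_iz_i$, using the coefficients of least norm.

In round $t$, start with $A=D_t$ and go through the stages in order. For $x\in A$, let $x^j$ be the first element of $A$ in the level-$j$ cell of $x$. Thus $x^0=x$, and $x^J$ does not depend on $x$. At stage $q$ there are two cases.

- Some $u=x^{j-1}-x^j$ is not determined by list $(q,j)$. Play $x^{j-1}$ or $x^j$ with equal probability, append $(u,2\ell_t)$ or $(u,-2\ell_t)$ respectively, and end the round.
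- All these differences are determined. Estimate each $\theta\cdot(x-x^J)$ by summing over $j$. Delete the points whose estimate exceeds the smallest by more than $2^{1-q}$.

If all stages pass, play any survivor.

Assign an independent loss and coin to each pair (round, stage), which does not change the law of the process. The rounds, sets and vectors that occur at stage $q$ depend only on the randomness of lower stages. Given that randomness, the stage-$q$ values $z_i\in[-2,2]$ are independent with means $\theta\cdot u_i$.

By Hoeffding's inequality and a union bound, with probability $1-1/T$ every estimate from every list $(q,j)$ is within $2^{-q}/J$. On this event the best decision always survives. A round ending at stage $q$ costs at most $2^{3-q}$, and a round passing all stages costs at most $4/T$.

It remains to bound the length of a list. Its final rank $k$ is at most $\min\{2^j,\Lambda/\ln2\}$. The product of the nonzero eigenvalues of $\sum u_iu_i^\top$ ends at no more than $(4B^2nT)^k$. Each vector that does not raise the rank multiplies this product by more than $1+\beta_{q,j}$. The $k$ others together multiply it by their Gram determinant, a positive integer.

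So the length is at most $k+2k\ln(4B^2nT)/\beta_{q,j}$, which is $O^*(4^q\Lambda)$ by (1). Stage $q$ therefore costs at most $2^{3-q}\min\{T,O^*(4^q\Lambda)\}=O^*(\sqrt{T\Lambda})$. □

## 4 Lower Bounds

### 4.1 With Full Information

This case is standard. By Sauer's lemma [1972], a set $D\subseteq\{0,1\}^n$ realizes every pattern on some $k\ge\ln|D|/\ln(n+1)$ coordinates. Let $L_t$ be uniform on the vectors $\pm e_i$ for those coordinates. Every learner has expected loss zero. For $T\ge k$, the best decision has expected loss $-\Omega(\sqrt{kT})$. Hedge achieves $O(\sqrt{T\ln|D|})$ on every subset, which gives the first column of Table 1.

### 4.2 With Bandit Information

**Theorem 4.1.** *Let $D\subseteq[-1,1]^n$ contain two linearly independent vectors. Let $0<\varepsilon\le1/2$ and $\psi=\ln(2n/\varepsilon)$. For every $T$ there is a subset $Y\subseteq D$ with*
$$R_T^{\rm iid}(Y)\ge\frac{c\,\min\{T,\sqrt{T\Lambda_\varepsilon(D)}\}}{\psi^3\sqrt{\ln2T}}.$$
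*The bound holds even for regret against the decision of least mean loss.*

The hard subset is built from distributions that are very unlikely to correlate with any given subspace of small dimension. Fix $\alpha=10^{-5}$ and a sufficiently large universal constant $C_0$.

**Definition 4.2.** Let $k\ge1/\alpha$. A finitely supported distribution $\mu$ on $\{u\in\mathbb R^k:\frac12\le\|u\|^2\le2\}$ is *$h$-diffuse* if
$$\mu\{u:u^\top Qu>4\alpha\}\le e^{-h}\quad\text{whenever }0\preceq Q\preceq I\text{ and }\operatorname{tr}Q\le\alpha k .$$

The first ingredient finds diffuse pieces that can be controlled almost independently.

**Proposition 4.3.** *There is a constant $C_1$ with the following property. Suppose $H=\ln N_\varepsilon(D,m)\ge C_1\psi^4$. Then there are $s,k\le n$ and $h\ge C_0\psi$ with $skh\ge c\,mH/\psi^6$. For each $i\le s$ there are also a set $Z_i\subseteq D$, a linear map $F_i:\mathbb R^n\to\mathbb R^k$ and a vector $w_i\in\mathbb R^k$ such that:*

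*(a) the image $\mu_i$ of the uniform distribution on $Z_i$ under $F_i$ is $h$-diffuse;*

*(b) $\|F_ix\|\le10^{-3}n^{-3/2}$ for $x\in Z_j$ and $j\ne i$;*

*(c) $\|w_i\|^2\le20k$, and $1\le|w_i\cdot F_ix|\le2$ for $x\in Z_i$.*

The second says that adaptive measurements cannot tell a diffuse distribution from a thin sample of it.

**Proposition 4.4.** *Let $\mu$ be $h$-diffuse on $\mathbb R^k$ with $h\ge C_0\ln(2k)$, and put $\lambda=40\sqrt h$. There is a multiset $\mathcal U$ of $\lceil e^{h/2}\rceil$ points of its support with the following property.*

*Suppose an observer adaptively makes $T$ queries $a_t\in\mathbb R^k$ with $\sum_t\|a_t\|^2\le\alpha k$. She receives $y_t=a_t\cdot(g+\lambda u)+\xi_t$, where $g\sim N(0,I_k)$ and the $\xi_t\sim N(0,1)$ are independent. Then the laws of her transcript for $u\sim\mu$ and for $u$ uniform on $\mathcal U$ are within $0.01$ in total variation.*

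We prove these in Sections 4.3 and 4.4. They lead to the following instance.

**Example 4.5.** Apply Proposition 4.4 to each $\mu_i$ to obtain $\mathcal U_i$. Let $Y_i\subseteq Z_i$ contain one preimage of each point of $\mathcal U_i$, and let $Y=\bigcup_iY_i$. Put
$$\sigma^2=\min\Big\{\frac{\alpha ks}{30T},\frac1{\lambda^2}\Big\},\qquad\theta=\sigma\sum_iF_i^\top(g_i+\lambda u_i),\qquad w=2\sum_iF_i^\top w_i,$$
with independent $g_i\sim N(0,I_k)$. Playing $x_t$ earns the reward $y_t=(\theta+\xi_tw)\cdot x_t$, with independent $\xi_t\sim N(0,1)$.

Under $\mathbb P_0$, each $u_i$ is drawn independently from $\mu_i$. These signals are decoys: they almost certainly point at decisions absent from $Y$. Under $\mathbb P_i$, the single vector $u_i$ is drawn from $\mathcal U_i$ instead.

*Proof of Theorem 4.1.* Choose $m$ attaining $\Lambda_\varepsilon(D)=mH$. We may assume $H>0$, so $D$ contains $K=\max\{m,2\}$ linearly independent points. These form a $K$-armed bandit. On it, i.i.d. Bernoulli losses force regret $\Omega(\min\{T,\sqrt{KT}\})$ against the best mean [Auer et al., 2002, proof of Theorem 5.1]. This suffices if $H<C_1\psi^4$ or $T<10^6$.

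Otherwise use Example 4.5, and let $\Delta=\sigma\lambda\le1$. Since $\alpha k\ge1$ and $h$ is large, $\Delta\sqrt T\ge1000$. By Proposition 4.3, every $x\in Y$ satisfies
$$1\le|w\cdot x|\le5,\qquad\sum_i\|F_ix\|^2\le3 .$$

*The mean rewards.* Under each of our laws, the following hold with probability at least $0.99$, for all $j$ and all $x\in Y_j$:
$$\|g_j\|\le2\sqrt{kh},\qquad|g_j\cdot F_jx|\le2\sqrt h,\qquad|u_j\cdot F_jx|\le\sqrt{8\alpha}\ \text{ if }u_j\text{ is a decoy}.$$
The first two are Gaussian tail bounds. The third is diffuseness, with $Q$ the projection onto $F_jx$. The total failure probability is $O(n^2e^{-h/2})$.

On this event, the other pieces contribute at most $0.002\Delta$ in absolute value to $\theta\cdot x$. Consequently:

- Under $\mathbb P_0$, $\max_{x\in Y}\theta\cdot x\le0.1\Delta$.
- Under $\mathbb P_i$, the preimage of $u_i$ has $\theta\cdot x\ge0.4\Delta$, and $|\theta\cdot x|\le3$ on $Y$.

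Also, by Chebyshev's inequality, with probability at least $0.99$,
$$\Big|\sum_t\xi_t\,w\cdot x_t\Big|\le50\sqrt T\le0.05T\Delta. \tag{3}$$

*A neglected piece.* Fix a learner. Some $i$ has $\mathbb E_0\sum_t\|F_ix_t\|^2\le3T/s$. Let $\mathcal E$ be the event that
$$\sum_t\|F_ix_t\|^2\le30T/s\qquad\text{and}\qquad\sum_ty_t\le0.15T\Delta .$$
Markov's inequality and the bounds above give $\mathbb P_0(\mathcal E)\ge0.88$.

The observer of Proposition 4.4 can simulate the game and decide $\mathcal E$. She samples $g_j,u_j$ for $j\ne i$ herself and queries $a_t=\sigma F_ix_t$. To each answer she adds the contribution of the other pieces and Gaussian noise of variance $(w\cdot x_t)^2-1$. She stops before the first inequality in $\mathcal E$ would fail, so she respects her budget.

Hence $\mathbb P_i(\mathcal E)\ge0.87$. With (3), it follows that with $\mathbb P_i$-probability at least $0.85$,
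$$\max_{x\in Y}|\theta\cdot x|\le3\qquad\text{and}\qquad\sum_t\Big(\max_{x\in Y}\theta\cdot x-\theta\cdot x_t\Big)\ge0.2T\Delta. \tag{4}$$

*Admissibility.* Clip each $\xi_t$ at $\pm b$, where $b=\sqrt{2\ln(200T)}$. This changes the run with probability at most $0.01$. So for some fixed $\theta$, (4) holds with probability at least $0.84$ in the clipped game.

For that $\theta$, the losses $L_t=-(\theta+\xi_tw)/(3+5b)$ are i.i.d. and admissible for $Y$. The sum in (4) is never negative, so the expected regret is at least $0.16T\Delta/(3+5b)$. Finally, $T\Delta\ge c\min\{T,\sqrt{Tskh}\}$. □

### 4.3 Finding the Diffuse Pieces

To prove Proposition 4.3, we try to build a small coset cover. Each round either halves the log-determinant of every cell or produces the required pieces. The refinement step resembles the density-restoring partitions of Göös et al. [2017]. The selection step is the determinant maximization behind barycentric spanners.

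Let $D_0\subseteq D$ be an $\varepsilon/2$-net of $D$ with $\ln|D_0|=O(n\psi)$. Set
$$\chi=10^6n^4,\quad\kappa=\chi^{16},\quad\omega=\ln\frac{144n\kappa^J}{\varepsilon^2}=O(\psi^2),\quad\delta=\frac{\alpha}{16\omega},\quad h_1=\frac{\delta H}{2J}.$$
We maintain a matrix $A\succ0$, a number $d$, and a partition of $D_0$ whose cells satisfy $\Gamma_A(Z)\le d$. Initially $A=e^{-\omega}I$, $d=2n\omega$, and there is one cell. While $d>1/\delta$, perform the following round, with $A'=\kappa A$.

**Refinement.** From the remainder $W$ of each cell, repeatedly remove a nonempty subset $Z$ maximizing
$$\ln|Z|-\frac{h_1}{\delta d}\,\Gamma_{A'}(Z).$$
Comparison with $W$ gives $|Z|\ge e^{-h_1/\delta}|W|$. So each cell splits into at most $e^{H/(2J)}(1+\ln|D_0|)$ new cells. Comparison with subsets of $Z$ gives
$$\Gamma_{A'}(Z')\ge\Gamma_{A'}(Z)-\delta d\qquad\text{whenever }Z'\subseteq Z\text{ and }|Z'|\ge e^{-h_1}|Z|. \tag{5}$$
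Fix an $A'$-design $S_Z$ for each new cell. By Lemma 2.3(b),
$$r(A',S_Z)\le d/\ln\kappa. \tag{6}$$

**Selection.** Let $s=\lfloor m/(2Jd)\rfloor+1\le n$. Choose cells $Z_1,\dots,Z_s$, with repetition allowed, whose designs maximize $\det(A'+S_1+\dots+S_s)$. Put $M_i=A'+\sum_{j\ne i}S_j$. If $f(M_i,S_i)>d/4$ for every $i$, the round *succeeds* and we stop.

Otherwise take $i$ with $f(M_i,S_i)\le d/4$. By maximality, $f(M_i,S_Z)\le d/4$ for every cell $Z$. For any distribution $p$ on $Z$, Lemma 2.3(a) and (6) give
$$f(M_i,S_p)\le f(M_i,S_Z)+\operatorname{tr}\big((A'+S_Z)^{-1}S_p\big)\le d/2 .$$
Continue with $A\leftarrow M_i$ and $d\leftarrow d/2$. Note that
$$\ln\det M_i-\ln\det A'\le(s-1)d\le m/(2J). \tag{7}$$

**Lemma 4.6.** *Some round succeeds.*

*Proof.* Otherwise $d\le1/\delta$ after $q\le J$ rounds. Put $a=\kappa^qe^{-\omega}$. Then $A\succeq aI$, and (7) gives $\ln\det(A/a)\le m/2$. So the eigenvectors of $A$ with eigenvalue above $ea$ span a subspace $V$ of dimension less than $m$.

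Let $Z$ be a cell with $A$-design $S$. At most $1/\delta$ eigenvalues of $A^{-1}S$ exceed $2$. Hence there is a subspace $V_Z$ of dimension at most $1/\delta$ such that $v^\top Sv\le2v^\top Av$ for all $v\perp V_Z$. For $x\in Z$ and a unit vector $v\perp V+V_Z$,
$$(v\cdot x)^2\le n\,v^\top(A+S)v\le3ena\le\varepsilon^2/16 .$$
Thus $Z$ lies within $\varepsilon/4$ of $V+V_Z$. Taking a net in $(V+V_Z)\cap V^\perp$, it lies within $\varepsilon/2$ of at most $(1+8\sqrt n/\varepsilon)^{1/\delta}$ translates of $V$.

Counting over all cells gives an $\varepsilon$-cover of $D$, and so
$$H\le H/2+J\ln(1+\ln|D_0|)+O(\psi/\delta)=H/2+O(\psi^3).$$
This contradicts $H\ge C_1\psi^4$. □

*Proof of Proposition 4.3.* Consider the successful round, and fix $i$.

*The maps.* We have $\sum_\nu\ln(1+\nu)>d/4$, where $\nu$ runs over the eigenvalues of $M_i^{-1}S_i$. For $\nu\le\chi$, we have $\ln(1+\nu)\le2\ln\chi\cdot\nu/(1+\nu)$. By (6) and $M_i\succeq A'$, these eigenvalues contribute at most $d/8$. Every eigenvalue is at most $ne^{\omega}$, so each contributes at most $2\omega$. Therefore at least
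$$k=\lceil d/(16\omega)\rceil$$
eigenvalues exceed $\chi$. Observe that $\alpha k\ge\delta d>1$.

Write $S=S_i$ and $G=A'+S$. On the span of $k$ such eigenvectors, $v^\top Sv\ge\chi\,v^\top M_iv$. Let the rows of $E$ be a $G$-orthonormal basis of this span. Then
$$EGE^\top=I,\qquad EM_iE^\top\preceq I/\chi,\qquad(1-1/\chi)I\preceq ESE^\top\preceq I .$$
Set $F_i=E/\sqrt k$. For $x\in Z_j$ with $j\ne i$, Lemma 2.3(a) gives $xx^\top\preceq nM_i$. So $\|F_ix\|^2\le n/\chi$, which is (b).

*Diffuseness.* Let $Z'\subseteq Z_i$ have relative size at least $e^{-h_1}$, and let $S'$ be an $A'$-design of it. We claim that, for symmetric $P$ with operator norm at most $1/2$,
$$\operatorname{tr}\big(PE(S'-S)E^\top\big)\le\alpha k+\operatorname{tr}P^2. \tag{8}$$
Put $X=G^{-1/2}(A'+S')G^{-1/2}$. Then $\ln\det X\ge-\alpha k$ by (5), and $\operatorname{tr}X\le n$ by Lemma 2.3(a).

The matrix $O=EG^{1/2}$ has orthonormal rows, and $OXO^\top=I+E(S'-S)E^\top$. Apply $\ln\nu\le\nu-1$ to the eigenvalues of $(I-O^\top PO)X$, which are positive. This gives
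$$-\alpha k+\ln\det(I-P)\le-\operatorname{tr}P-\operatorname{tr}\big(PE(S'-S)E^\top\big).$$
Since $-\ln(1-t)\le t+t^2$ for $|t|\le1/2$, claim (8) follows.

Now $ES'E^\top/k$ is the second moment of $u=F_ix$ under a distribution on $Z'$. Let $Q$ be as in Definition 4.2.

- Taking $P=Q/2$ shows that the mean of $u^\top Qu$ is at most $3.5\alpha$.
- Taking $P=\pm I/4$ shows that the mean of $\|u\|^2$ lies in $(1/2,2)$.

So none of the sets $\{u^\top Qu>4\alpha\}$, $\{\|u\|^2>2\}$ and $\{\|u\|^2<1/2\}$ can serve as $Z'$. Each has relative size below $e^{-h_1}$. Delete the last two from $Z_i$.

*The noise direction.* Let $w_i$ be a standard Gaussian vector. Each remaining point has $1\le|w_i\cdot u|\le2$ with probability at least $0.15$, while $\|w_i\|^2>20k$ with probability at most $0.05$. So some $w_i$ satisfies (c) on at least a tenth of these points. Keep only those.

At least an $e^{-3}$ fraction of the original cell survives, so (a) holds with $h=h_1-3$. Finally,
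$$sk\ge\frac{m}{32J\omega},\qquad h_1=\frac{\alpha H}{32J\omega},\qquad J\omega=O(\psi^3).$$
These give the stated bounds when $C_1$ is large enough. □

### 4.4 Hiding a Decision among Decoys

The next proof is a soft-covering argument in the sense of Han and Verdú [1993]. It must hold for all observers at once, because the observer knows $\mathcal U$. Truncated likelihood ratios were used against adaptive queries by Simchowitz et al. [2018].

*Proof of Proposition 4.4.* Superlevel sets of quadratic polynomials on $\mathbb R^k$ have VC dimension $O(k^2)$. By Vapnik and Chervonenkis [1971], some sample $\mathcal U$ of size $N=\lceil e^{h/2}\rceil$ has an empirical distribution $\widehat\mu$ that agrees with $\mu$ on all such sets to within
$$\iota=O\big(k\sqrt{\ln N/N}\big).$$

It suffices to treat a deterministic observer. Let $P_u$ be the law of the transcript given $u$, with $g$ integrated out, and let $P_0$ be this law for $u=0$. Put
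$$\Sigma_t=\Big(I+\sum_{i\le t}a_ia_i^\top\Big)^{-1},\qquad Q_t=I-\Sigma_t .$$
The matrices $Q_t$ increase, and they satisfy $0\preceq Q_t\preceq I$ and $\operatorname{tr}Q_T\le\alpha k$.

Under $P_u$, the posterior of $g+\lambda u$ after $t$ answers is Gaussian, with covariance $\Sigma_t$ and mean $\Sigma_t(\lambda u+\sum_{i\le t}a_iy_i)$. Let $\zeta_t$ be $y_t$ standardized by its conditional mean and variance under $P_0$. Under $P_u$, it is conditionally $N(\beta_t,1)$, where
$$\beta_t=\frac{\lambda\,a_t^\top\Sigma_{t-1}u}{\sqrt{1+a_t^\top\Sigma_{t-1}a_t}},\qquad\beta_t^2=\lambda^2u^\top(Q_t-Q_{t-1})u .$$
The second identity is the Sherman–Morrison formula. The likelihood ratio of $P_u$ to $P_0$ after $t$ answers is
$$\varrho_t(u)=\exp\sum_{i\le t}\big(\beta_i\zeta_i-\beta_i^2/2\big).$$
For each transcript, $\ln\varrho_T$ is a quadratic polynomial in $u$.

Under $P_u$, the process $\varrho_t(u)\exp(-\lambda^2u^\top Q_tu)$ is a nonnegative martingale starting at $1$. It stays below $10^3$ except with probability $10^{-3}$. Put $\tau=10^3e^{4\alpha\lambda^2}\le10^3e^{h/8}$.

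Suppose the martingale stays below $10^3$ and $\varrho_T(u)>\tau$. Then there is a first $t$ with $u^\top Q_tu>4\alpha$, and for that $t$ we have $\varrho_{t-1}(u)\le\tau$. For each $t$, these two conditions are determined by the first $t-1$ answers. So their $P_u$-probability is at most $\tau$ times their $P_0$-probability. Summing over $t$,
$$P_u(\varrho_T(u)>\tau)\le10^{-3}+\tau\,P_0(u^\top Q_Tu>4\alpha).$$
Under $P_0$, the matrix $Q_T$ does not depend on $u$. By diffuseness, the right side averages over $\mu$ to at most $10^{-3}+\tau e^{-h}$.

The integrals of $\min\{\varrho_T,\tau\}$ against $\mu$ and $\widehat\mu$ differ by at most $\tau\iota$. The total variation distance is therefore
$$\mathbb E_{P_0}\Big(\int\varrho_T\,d\mu-\int\varrho_T\,d\widehat\mu\Big)_+\le10^{-3}+\tau e^{-h}+\tau\iota=10^{-3}+O\big(k\sqrt h\,e^{-h/8}\big).$$
This is at most $0.01$ when $C_0$ is large. □

### 4.5 The Matching Rates

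*Proof of Theorem 1.1.* For the upper bound, apply Theorem 3.1 to each $Y\subseteq D$, and use $\Lambda_\varepsilon(Y)\le\Lambda(D)$ and $R\le2T$. For the lower bound, apply Theorem 4.1 to $B^{-1}D$ with $\varepsilon=1/(5B^2n^2)$, and use Lemma 2.2. □

Taking $D_t=Y$ in every round shows that Theorem 3.4 is also tight.

**Corollary 4.7.** *For $D$ as in Theorem 1.1, the minimax regret with changing decision sets is $\Theta^*(\min\{T,\sqrt{T\Lambda(D)}\})$.*

Finally, let $D\subset\mathbb R^n$ be any finite set of rank at least two. Write each subset $Y$ of rank $k\ge2$ in the coordinates of a barycentric spanner of its own. Let $\Lambda^*_T(D)$ be the largest of the values $\Lambda_{1/(kT)}(Y)$.

**Corollary 4.8.** *The i.i.d., oblivious and adaptive hereditary regrets of $D$ are all $\Theta^*(\min\{T,\sqrt{T\Lambda_T^*(D)}\})$. The hidden factors depend only on $n$ and $T$.*

*Proof.* Apply Theorem 4.1 to the maximizing subset and Theorem 3.1 to every subset. Subsets of rank one have $\Lambda_{1/T}=O(\ln2T)$, while $\Lambda_T^*(D)\ge\ln2$, so they do not affect the rate. □

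## References

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3, 2002.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1), 2002.

B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. *STOC*, 2004.

P. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin, and A. Tewari. High-probability regret bounds for bandit online linear optimization. *COLT*, 2008.

S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.

F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117, 2024.

A. Cohen, T. Hazan, and T. Koren. Tight bounds for bandit combinatorial optimization. *COLT*, 2017.

V. Dani, T. Hayes, and S. Kakade. The price of bandit information for online optimization. *NIPS*, 2007.

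D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 55(1), 1997.

M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 39(3), 1993.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12, 1960.

A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.

Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

M. Martin, P. Mertikopoulos, T. Rahier, and H. Zenati. Nested bandits. *ICML*, 2022.

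J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *IMRN*, 2020.

N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 13, 1972.

O. Shamir. On the complexity of bandit linear optimization. *COLT*, 2015.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16(2), 1971.

A. Wagenmaker, J. Katz-Samuels, and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

J. Zimmert and T. Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*, 2022.
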